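# Three-level selection and estimation for the growth curve model: the minimax risk and the price of polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m\times q$ coefficient matrix of a growth curve model may have only $k$ nonzero rows, $l$ nonzero columns and $s$ nonzero elements. We study how much a computationally efficient procedure can gain from these three levels of sparsity. Consider Gaussian errors and an orthogonal design, with $m$ and $q$ polynomially related, $k=m^{\beta+o(1)}$ and $l=q^{\beta+o(1)}$. Let $kl/s$ grow polynomially, with a smaller exponent than $\min(k,l)^{1-\beta}$. The minimax risk is then $(2+o(1))s\log(kl/s)$. For every $\epsilon>0$ we construct a polynomial-time estimator whose maximal risk is asymptotically within a factor $\max\{1,(1-\beta)/\beta\}+\epsilon$ of this. If the planted dense subhypergraph conjecture holds, no polynomial-time estimator has a smaller factor. The same lower bound is unconditional for estimators of low coordinate degree. When $s=kl$, we obtain risk of order $kl\{1+g^{-1}\log(mq)\}$ in time $(mq)^{O(g)}$. For $\beta<1/2$ we prove a matching lower bound for sums of functions of $g\times g$ submatrices. The upper bounds extend, in probability, to well-conditioned designs with unknown error covariance, provided that the residual degrees of freedom dominate the number of time points.

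## 1. Introduction

The growth curve model of Potthoff and Roy [22] describes $p$ repeated measurements on each of $n$ individuals by

$$Y=X\Theta Z^\top+\varepsilon. \tag{1.1}$$

The $n\times m$ matrix $X$ holds the explanatory variables, the $p\times q$ matrix $Z$ holds the terms of the profile, and $\Theta$ is unknown. We take the rows of $\varepsilon$ to be independent $N(0,\Sigma)$.

A zero row of $\Theta$ removes a variable, a zero column removes a term of the profile, and a zero element removes one term for one variable. Hu, Xin and You [14] treated rows and columns as overlapping groups and placed the SCAD penalty [13] on all three levels. They obtained an oracle property for fixed $m$ and $q$. Their simulations favored three levels over SCAD on the vectorized model, and they asked for a theory in which the degree of the profile grows.

In fixed dimensions the oracle property cannot separate these methods, because both have it. In growing dimensions two questions arise. How much is gained by using all three levels? How much of that gain is available in polynomial time?

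Several lines of work bear on these questions. The exact minimax constant under element sparsity is classical [12,16], and rates for one group level together with element sparsity are in [7]. Convex penalties for simultaneous structures have known limitations [21]. For a submatrix whose elements are all elevated, sharp statistical results are in [5,18], and the computational boundary is known up to logarithmic factors [3,6,20,23]. In our problem the minimax risk and the risk of thresholding differ by at most a logarithmic factor, so these computational results do not say where efficient methods lie.

The closest work concerns random graphs. Bhaskara et al. [2] detect a planted subgraph whose log-density exceeds that of the host graph. Dhawan, Mao and Wein [9] show that this boundary is sharp for low-degree tests when the planted set is smaller than the square root of the host. Those results concern testing with binary data. Here the noise is Gaussian, the support and the magnitudes are arbitrary, and the whole matrix must be estimated.

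Our contributions hold under the dimension conditions of Assumption A below. In particular, $k=m^{\beta+o(1)}$ and $l=q^{\beta+o(1)}$, and the active block is not too sparsely filled. For an orthogonal design with $kl/s$ polynomially large, we show that the best polynomial-time risk is

$$(2+o(1))\,s\log\frac{kl}{s}\times\max\Big\{1,\frac{\log(m/k)}{\log k}\Big\}. \tag{1.2}$$

The first factor is the minimax risk. The upper bound in (1.2) is unconditional, with any fixed slack $\epsilon$. The lower bound is unconditional for $\beta\ge1/2$. For $\beta<1/2$ it follows from a standard conjecture on hypergraphs, and we also prove it outright for estimators of low coordinate degree. The computational price is therefore not the factor $1/\beta$ that the log-density boundary suggests, and it disappears at $k=\sqrt m$. When the active block may be full, we obtain a trade-off between running time and the rate of estimation.

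Section 2 gives the minimax risk. Section 3 constructs the estimators, and Section 4 adapts them to an unknown covariance matrix. Section 5 contains the computational lower bounds, and Section 6 some concluding remarks. All proofs are in the Appendix.

## 2. Minimax risk under three-level sparsity

Call the design orthogonal if $\Sigma$ is known and $X^\top X$ and $Z^\top\Sigma^{-1}Z$ are diagonal. Dividing each weighted least squares coefficient and its target by the standard error gives

$$U=\Theta+G,\qquad G_{ij}\ \text{independent } N(0,1). \tag{2.1}$$

The data can be regenerated from $U$ by adding an independent residual with a known law. Hence (1.1) and (2.1) are then equivalent, both statistically and computationally.

Write $N=mq$ and $L=\log N$. Let $\mathcal T$ be the set of $m\times q$ matrices with at most $k$ nonzero rows, $l$ nonzero columns and $s$ nonzero elements. With the Frobenius norm, put

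$$\mathcal R(\hat\Theta)=\sup_{\Theta\in\mathcal T}E\|\hat\Theta-\Theta\|^2 .$$

**Assumption A.** As $N\to\infty$,

$$m=N^{\alpha_1+o(1)},\quad q=N^{\alpha_2+o(1)},\quad k=N^{a+o(1)},\quad l=N^{b+o(1)},\quad 1\le kl/s=N^{\delta+o(1)}.$$

Here $\alpha_1,\alpha_2>0$, $a=\beta\alpha_1$, $b=\beta\alpha_2$, $0<\beta<1$ and $0\le\delta<(1-\beta)\min(a,b)$.

When $m=q$, the last inequality says that $s$ exceeds $k^{1+\beta}$ by a power of $m$.

We use the following result [12], [16, Chapter 8]. For a vector of $N'$ independent unit-variance normal observations with at most $s$ nonzero means, where $s\to\infty$ and $s/N'\to0$, the minimax squared risk is

$$(2+o(1))\,s\log(N'/s). \tag{2.2}$$

**Theorem 2.1.** *In model (2.1), under Assumption A with $\delta>0$,*

$$\inf_{\hat\Theta}\mathcal R(\hat\Theta)=(2+o(1))\,s\log(kl/s)=(\delta+o(1))\,2sL .$$

So nothing is lost, to first order, by not knowing the active rows and columns. The estimator in the proof searches over all $k\times l$ blocks.

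By contrast, consider an estimator that is equivariant under all permutations of the elements, such as vectorized SCAD with a common tuning parameter. Its maximal risk on $\mathcal T$ equals its maximal risk on all $s$-sparse matrices, which is at least $(2+o(1))s\log(N/s)$.

## 3. Selection and estimation via submatrix packing

To cover non-orthogonal designs later, we allow correlated noise in $U=\Theta+G$.

**Assumption B.** $\operatorname{vec}(G)\sim N(0,V)$, where

$$(1-e_N)\,\Omega_1\otimes\Omega_2\preceq V\preceq(1+e_N)\,\Omega_1\otimes\Omega_2,\qquad e_N\to0 .$$

The row and column correlation matrices $\Omega_1,\Omega_2$ are known, and their spectral norms are at most a constant $\kappa$.

Define

$$\varrho_0=\frac{\delta(1-\beta)}{\beta},\quad \varrho=\max(\delta,\varrho_0),\quad t=\frac{\varrho_0+\epsilon}{(1-\beta)^2},\quad \eta=\frac{\beta\epsilon}{5(1-\beta)},\quad t'=t-\frac\eta\beta .$$

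By Assumption A we can fix $\epsilon>0$ so small that $t<\min(\alpha_1,\alpha_2)$. Then

$$\delta+\beta^2t+5\eta=\beta t<\min(a,b). \tag{3.1}$$

The three thresholds are

$$u=\sqrt{2tL},\qquad \tau=\sqrt{2(\delta+\epsilon)L},\qquad u_0=\sqrt{10L}.$$

Let $h$ be the constant in Lemma A.1 for $\pi=\beta t-2\eta$, $\pi'=\beta t'$ and $c_0=3\beta$. Choose $\zeta>0$ with $1+h^2\zeta<t/t'$. The procedure has three steps.

*Step 1.* Color the rows greedily so that distinct rows of one color have correlation at most $\zeta$ in absolute value. Do the same for the columns. Each row of $\Omega_1$ or $\Omega_2$ has squared norm at most $\kappa^2$, so $1+\kappa^2/\zeta^2$ colors suffice. In model (2.1) one color is enough.

*Step 2.* Let $H$ be a set of positions occupying $x$ rows of one color and $y$ columns of one color, with $x+y\le h$. Call $H$ a *certificate* if

$$|U_{ij}|>u\ \text{ for all }(i,j)\in H,\qquad t'|H|\ge\alpha_1x+\alpha_2y+3. \tag{3.2}$$

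Find greedily a maximal family of certificates with disjoint row sets, and let $\hat R$ be the union of their rows. Separately, find a maximal family with disjoint column sets, and let $\hat C$ be the union of their columns.

*Step 3.* Set

$$\hat\theta_{ij}=\begin{cases}U_{ij}\,1\{|U_{ij}|>\tau\},&(i,j)\in\hat R\times\hat C,\\ U_{ij}\,1\{|U_{ij}|>u_0\},&\text{otherwise.}\end{cases} \tag{3.3}$$

The screening threshold $u$ is deliberately higher than the signal size $(1-\beta)u$ that it is meant to find, as in higher criticism [11]. Signals of that size produce exceedances of density about $N^{-\delta-\beta^2t}$ in the active block, against $N^{-t}$ elsewhere. By (3.1) the block must then contain bounded configurations that noise does not produce. The packing limits the number of inactive rows that can join such configurations.

**Theorem 3.1.** *Under Assumptions A and B, the estimator (3.3) is computed in time $N^{h+O(1)}$. Uniformly over $\Theta\in\mathcal T$, the following hold with probability $1-N^{-3+o(1)}$.*

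(i) *(Screening) $|\hat R|\le hk$ and $|\hat C|\le hl$. The block $\hat R\times\hat C$ contains all but $2sN^{-\eta}$ of the positions with $|\theta_{ij}|\ge\sqrt{2(\varrho_0+\epsilon)L}$.*

(ii) *(Estimation) $\|\hat\Theta-\Theta\|^2\le(\varrho+\epsilon+o(1))\,2sL$.*

(iii) *(Selection) If every nonzero $|\theta_{ij}|$ is at least $\sqrt{2(\varrho+2\epsilon)L}$, the supports of $\hat\Theta$ and $\Theta$ differ in $o(s)$ positions.*

*The bound in (ii) also holds for $\mathcal R(\hat\Theta)$.*

For $\beta\ge1/2$ we have $\varrho=\delta$, so the minimax constant is approached in polynomial time. For $\delta=0$ the risk is an arbitrarily small multiple of $s\log N$. A second procedure quantifies this case when $s=kl$. It uses limited exhaustive search, as [1,10] do in other problems.

Fix an integer $1\le g\le L$ and a large constant $C_0=C_0(\kappa)$. Call row $i$ *loud* on a set $J$ of $g$ columns if $\sum_{j\in J}U_{ij}^2>4C_0(g+L)$. Start with $\hat R=\emptyset$. While some $J$ has at least $g$ loud rows outside $\hat R$, add $g$ of them to $\hat R$. Define $\hat C$ symmetrically, and apply (3.3) with $\tau=0$. This procedure does not use $k$ or $l$.

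**Theorem 3.2.** *Under Assumptions A and B with $s=kl$, the second procedure takes time $N^{g+O(1)}$. Uniformly over $\mathcal T$, its loss is at most $Ckl(1+L/g)$, both in expectation and with probability $1-N^{-3+o(1)}$. The constant $C$ depends only on $\kappa$.*

Thus the rate $kl$, which is minimax in (2.1) even when the block is known, is attained in quasi-polynomial time.

## 4. Weighted estimation with an unknown covariance matrix

We return to (1.1). Put

$$W=(Z^\top\Sigma^{-1}Z)^{-1},\qquad v_{ij}=\{(X^\top X)^{-1}\}_{ii}\,W_{jj}.$$

**Assumption C.** $X$ and $Z$ have full column rank, and $p/(n-m)\to0$. The correlation matrices associated with $(X^\top X)^{-1}$ and $W$ have bounded spectral norms.

The last condition holds, for example, if $Z$ consists of orthonormal polynomials and $X^\top X$ and $\Sigma$ have bounded condition numbers. It is not intended for raw monomials.

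Let $\hat\Sigma=Y^\top\{I-X(X^\top X)^{-1}X^\top\}Y/(n-m)$, and define $\hat W$ and $\hat v_{ij}$ by replacing $\Sigma$ with $\hat\Sigma$. Start from Khatri's estimator [17],

$$\tilde\Theta=(X^\top X)^{-1}X^\top Y\hat\Sigma^{-1}Z\hat W .$$

Apply either procedure of Section 3 to $U_{ij}=\tilde\theta_{ij}/\sqrt{\hat v_{ij}}$, using the correlation matrices of $(X^\top X)^{-1}$ and $\hat W$. Multiply the output by $\sqrt{\hat v_{ij}}$.

**Theorem 4.1.** *Under Assumptions A and C, the following hold with probability tending to one, uniformly over $\Theta\in\mathcal T$. The loss $\sum_{i,j}(\hat\theta_{ij}-\theta_{ij})^2/v_{ij}$ satisfies the bound of Theorem 3.1(ii) for the first procedure. When $s=kl$, it satisfies the bound of Theorem 3.2 for the second. The first procedure makes $o(s)$ selection errors if every nonzero element has $\theta_{ij}^2/v_{ij}\ge2(\varrho+3\epsilon)L$.*

## 5. Computational lower bounds

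This section concerns model (2.1). Running time counts real arithmetic operations, random draws, and evaluations of elementary functions and of the normal distribution function and its inverse.

Fix an integer $w\ge3$ and constants $0<\beta<1/2$ and $0<\beta\sigma<\omega<\sigma<1$. Under the null hypothesis, each $w$-subset of $M$ vertices is independently a hyperedge with probability $M^{-\sigma}$. Under the alternative, each vertex is first marked independently with probability $M^{\beta-1}$. Subsets of marked vertices then have hyperedge probability $M^{-\omega}$, and all other subsets have probability $M^{-\sigma}$.

**Conjecture H.** For all such constants and every sequence of randomized polynomial-time tests, the sum of the two error probabilities has a positive lower limit as $M\to\infty$.

This is the randomly planted form of the hypergraph dense-versus-random conjecture [8], which extends that of [2]. Its analogue for low-degree polynomial tests is proved in [9].

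**Theorem 5.1.** *Assume Conjecture H, and Assumption A with $\beta<1/2$ and $\delta>0$. Every polynomial-time estimator satisfies*

$$\liminf\mathcal R(\hat\Theta)/(2sL)\ge\varrho_0 .$$

*Moreover, let $0<r<\varrho_0$. No polynomial-time procedure recovers the support up to $o(s)$ errors, with probability tending to one, uniformly over those $\Theta\in\mathcal T$ whose nonzero elements are at least $\sqrt{2rL}$.*

Our reduction belongs to the family of rejection kernels [3,20]. To preserve the constant, it uses several binary arrays with the same planted block and reproduces each part of the Gaussian tail from a different number of arrays.

The next result needs no conjecture. An estimator has *coordinate degree* at most $D$ if each of its elements is a sum of square-integrable functions of at most $D$ elements of $U$; see [19]. This class contains all degree-$D$ polynomials in arbitrary bounded elementwise transformations of $U$. Call an estimator *$g$-local* if each of its elements is a sum of square-integrable functions of $g\times g$ submatrices. Square integrability refers to $\Theta=0$.

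**Theorem 5.2.** *Let Assumption A hold with $\beta<1/2$.*

(i) *If $\delta>0$ and $0<r<\varrho_0$, there is $c>0$ such that every estimator of coordinate degree at most $N^c$ has $\mathcal R(\hat\Theta)\ge(r-o(1))\,2sL$.*

(ii) *If $s=kl$, there is $c>0$ such that, for large $N$ and $1\le g\le L$, every $g$-local estimator has $\mathcal R(\hat\Theta)\ge c\,kl(1+L/g)$.*

Theorems 2.1, 3.1 and 5.1 together give (1.2). As an example, take $m=q$, $k=l=m^{1/4}$ and $s=m^{3/8}$. The limiting risks, in units of $2s\log m$, are as follows.

| Benchmark | Risk |
|---|---|
| Minimax under element sparsity alone | $13/8$ |
| Minimax under row and element sparsity | at least $7/8$, by (2.2) |
| Three levels, polynomial time (optimal under Conjecture H) | $3/8$ |
| Three levels, unlimited time | $1/8$ |

## 6. Concluding remarks

Under Assumption A, the three levels of sparsity introduced in [14] give a gain over element sparsity that can be realized in polynomial time. For orthogonal designs the whole gain can be approached when $\beta\ge1/2$. When $\beta<1/2$ and $\delta>0$, Conjecture H implies that exactly the factor $(1-\beta)/\beta$ is lost.

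The results have limits. The exact factor is obtained only when rows and columns have the same sparsity exponent and $\delta<(1-\beta)\min(a,b)$. The lower bounds concern orthogonal designs. We do not claim that our estimators belong to the restricted classes of Theorem 5.2. The first procedure is tuned by $\beta$ and $\delta$, and its exponent $h$ grows as $\epsilon$ decreases, so it is a benchmark rather than a practical algorithm. Finding the factor for unequal exponents, and finding a fast estimator that comes close to it, remain open.

## Appendix

Let $S$ be the support of $\Theta$, and let $R_*\times C_*$ be a $k\times l$ block containing it. Positions are denoted by $f$. The positive constants $c,C$ may change from line to line, and $N$ is sufficiently large.

Under Assumption B, $\|V\|_{\rm op}\le2\kappa^2$. Gaussian concentration and the Poincaré inequality give, for every nonnegative 1-Lipschitz function $F$ of $G$,

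$$P\{|F-(EF^2)^{1/2}|>C+x\}\le2e^{-cx^2}. \tag{A.1}$$

The first lemma is a weighted bipartite version of a theorem of Janzer, Sudakov and Tomon [15]. Its proof uses the caterpillars of [2] and the unions of rooted trees of [4].

**Lemma A.1.** *Let $k=N^{a+o(1)}$, $l=N^{b+o(1)}$, $0\le\pi<\pi'\le\min(a,b)$ and $c_0>0$. There is a constant $h$ with the following property for large $N$. Every bipartite graph with at most $k$ rows, at most $l$ columns and at least $klN^{-\pi}$ edges has a subgraph with $x$ rows, $y$ columns and $e$ edges such that*

$$x+y\le h,\qquad \pi'e\ge ax+by+c_0 .$$

**Proof.** Repeatedly delete rows of degree below $lN^{-\pi}/4$ and columns of degree below $kN^{-\pi}/4$. At most half of the edges are lost, so a nonempty graph with these minimum degrees remains.

Give weight $a$ to rows and weight $b$ to columns, and fix $\pi_1\in(\pi,\pi')$. Take a path $v_0,\dots,v_{\nu+1}$ that alternates between rows and columns. Let $W_j$ be the total weight of $v_1,\dots,v_j$, with $W_0=0$. For $1\le j\le\nu$, attach to $v_j$ exactly

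$$\lfloor W_j/\pi_1\rfloor-\lfloor W_{j-1}/\pi_1\rfloor-1\ge0$$

leaves. Call $v_1,\dots,v_\nu$ inner vertices, and call all other vertices roots. The number of edges that meet $\{v_i,\dots,v_j\}$ is

$$1+\lfloor W_j/\pi_1\rfloor-\lfloor W_{i-1}/\pi_1\rfloor>(W_j-W_{i-1})/\pi_1. \tag{A.2}$$

The whole tree has $e_T\le1+W_\nu/\pi_1$ edges.

Fix an image of $v_0$, and embed the rest of the tree injectively, one vertex at a time. A vertex of weight $z$ has at least $N^{z-\pi-o(1)}$ available images. If $W'$ is the weight of the roots other than $v_0$, there are at least $N^{W_\nu+W'-\pi e_T-o(1)}$ embeddings. These roots have at most $N^{W'+o(1)}$ assignments. Some assignment therefore has at least

$$N^{W_\nu(1-\pi/\pi_1)-\pi-o(1)}$$

extensions. Fix $\nu$ so large that this number tends to infinity.

Start with the graph formed by the assigned roots and no edges. Repeatedly add an extension that has a vertex outside the current graph. Such an extension exists while the current graph has bounded size.

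The new vertices correspond to disjoint maximal intervals of inner vertices. The edges meeting these intervals are new and distinct. By (A.2), their number times $\pi_1$ exceeds the added weight. Each step thus increases $\pi'e-ax-by$ by at least $\pi'-\pi_1$. After a bounded number of steps this quantity reaches $c_0$. □

**Lemma A.2.** *Let Assumptions A and B hold, and fix $h\ge1$ and $0<\epsilon<1$. With probability $1-N^{-3+o(1)}$:*

(a) *$\max_f|G_f|\le u_0$ and $\sum_{f\in S}G_f^2\le2s$;*

(b) *every block with at most $hk$ rows and $hl$ columns has at most $sN^{-c}$ positions with $|G_f|>\tau$.*

*On this event, let $\hat\Theta$ be given by (3.3) for any data-dependent block of that size. Let $\bar\mu\ge\tau$, and suppose that $|\theta_f|\le\bar\mu+|G_f|$ for all but $sN^{-c}$ of the positions $f\in S$ with $\hat\theta_f=0$. Then $\|\hat\Theta-\Theta\|^2\le(1+o(1))s\bar\mu^2$.*

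*Finally, any event of probability $N^{-3+o(1)}$ contributes $o(1)$ to the expected loss of an estimator of the form (3.3).*

**Proof.** Part (a) follows from a union bound and (A.1).

For an $hk\times hl$ block, the count in (b) is at most $F^2=\sum_f(|G_f|-\tau+1)_+^2$, summed over the block. The function $F$ is 1-Lipschitz, and

$$EF^2\le h^2kl\,N^{-\delta-\epsilon+o(1)}=sN^{-\epsilon+o(1)}.$$

There are at most $N^{h(k+l)}$ blocks. By (A.1), with probability at least $1-N^{-3}$, all of them have $F^2\le sN^{-\epsilon+o(1)}+C(k+l)L$. Since $\delta<\min(a,b)$, this proves (b).

Off $S$, at most $sN^{-c}$ estimates are nonzero, and each has error at most $u_0$. The exceptional positions in $S$ have error at most $2u_0$. Every other position in $S$ has error at most $\bar\mu+|G_f|$. The loss is thus at most $(\sqrt s\,\bar\mu+\sqrt{2s})^2+o(s)$.

We always have $|\hat\theta_f-U_f|\le u_0$. The loss is therefore at most $2\|G\|^2+2Nu_0^2$, whose second moment is $O(N^2L^2)$. The last assertion follows from the Cauchy–Schwarz inequality. □

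**Proof of Theorem 2.1.** The lower bound is (2.2), applied inside a fixed $k\times l$ block.

For the upper bound, let $\hat R\times\hat C$ be a $k\times l$ block that maximizes the number of positions with $|U_f|>\tau$, and use (3.3). This block has at least as many such positions as $R_*\times C_*$. By Lemma A.2(b), at most $sN^{-c}$ of them lie off $S$. Hence it misses at most $sN^{-c}$ positions of $S$ with $|U_f|>\tau$. Lemma A.2 with $\bar\mu=\tau$ bounds the risk by $(\delta+\epsilon+o(1))2sL$, and $\epsilon$ is arbitrary. □

**Proof of Theorem 3.1.** One scan of all sets of at most $h$ rows and columns produces each maximal family. This gives the running time.

*Noise alone produces no certificate.* Let $H$ be disjoint from $S$ and satisfy the size and color conditions in Step 2. Distinct positions in $H$ have correlation at most $\zeta$ in absolute value under $\Omega_1\otimes\Omega_2$. The covariance matrix of $G_H$ therefore has norm at most $(1+e_N)(1+h^2\zeta)\le t/t'$. Summing over the sign patterns of $G_H$ and bounding the signed sum gives

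$$P\{|G_f|>u\text{ for all }f\in H\}\le2^{|H|}N^{-t'|H|}.$$

There are at most $2^{h^2}m^xq^y$ sets $H$ with $x$ rows and $y$ columns. By (3.2), with probability $1-N^{-3+o(1)}$ every certificate meets $S$. Each certificate then contains a row of $R_*$ and a column of $C_*$. Disjointness gives $|\hat R|\le hk$ and $|\hat C|\le hl$.

*Few large elements are missed.* Put $\mu=(1-\beta)u=\sqrt{2(\varrho_0+\epsilon)L}$, and call $f$ strong if $|\theta_f|\ge\mu$. Fix $R\subseteq R_*$ whose rows contain at least $sN^{-\eta}$ strong positions. Summing over these positions, define

$$F_R^2=\sum_f\min\{(|U_f|-u)_+,1\}^2 .$$

The function $F_R$ is 1-Lipschitz, and $F_R^2$ is at most the number of positions in $R\times C_*$ with $|U_f|>u$.

A strong position has $|U_f|>u+1$ with probability at least $N^{-\beta^2t-o(1)}$. Hence, by (3.1),

$$EF_R^2\ge sN^{-\eta-\beta^2t-o(1)}=kl\,N^{-\beta t+4\eta-o(1)}\ge\max(k,l)\,N^{3\eta}.$$

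By (A.1) and a union bound over at most $2^k$ sets, with probability at least $1-N^{-3}$ every such $R$ has $F_R^2\ge EF_R^2/4$. The number of colors is bounded. So for some pair of colors, the positions of $R\times C_*$ with $|U_f|>u$ number at least $klN^{-\beta t+2\eta}$. Lemma A.1 yields a subgraph with $\beta t'e\ge ax+by+3\beta$. This is a certificate with all its rows in $R$.

By maximality, no certificate has all its rows in $R_*\setminus\hat R$. Those rows therefore contain fewer than $sN^{-\eta}$ strong positions. The same argument for columns proves (i).

For (ii), take $f\in S$ with $\hat\theta_f=0$. If $f\in\hat R\times\hat C$, then $|\theta_f|\le\tau+|G_f|$. Outside the block, all but $2sN^{-\eta}$ positions have $|\theta_f|<\mu$. Lemma A.2 with $\bar\mu=\max(\mu,\tau)$ gives (ii) and the bound on $\mathcal R$.

For (iii), Lemma A.2 gives $o(s)$ false selections, and (i) gives $o(s)$ omissions outside the block. An omission inside the block requires $|G_f|\ge c\sqrt L$. By Lemma A.2(a), there are $O(s/L)$ of these. □

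**Proof of Theorem 3.2.** The running time comes from one scan of all sets of $g$ columns and all sets of $g$ rows.

By (A.1) and a union bound, we can choose $C_0$ so that the following holds with probability $1-N^{-3+o(1)}$. We have $\max_f|G_f|\le u_0$, and for all $x,y\ge1$ every $x\times y$ submatrix of $G$ has squared norm at most

$$C_0\{xy+(x+y)L\}. \tag{A.3}$$

Suppose that $x\ge g/2$ rows outside $R_*$ are loud on the same $J$. Their squared norm on $J$ exceeds $4C_0x(g+L)$, whereas (A.3) is at most $C_0x(g+3L)$. This is impossible. More than half of each added batch therefore lies in $R_*$, and $|\hat R|\le2k$. Likewise $|\hat C|\le2l$.

All retained positions lie in $\hat R\times\hat C$ or in $S$. By (A.3), their total squared error is $O(kl)$.

It remains to bound the error at positions of $S$ that are set to zero. By symmetry, consider those in rows of $R_*\setminus\hat R$. Cover $C_*$ by $\lceil l/g\rceil$ sets $J$ of size $g$. For each $J$, fewer than $g$ of these rows are loud. The loud rows contribute at most $4u_0^2g^2\lceil l/g\rceil=o(kl)$ in total.

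A row $i$ that is not loud on $J$ contributes at most

$$8C_0(g+L)+2\sum_{j\in J}G_{ij}^2 .$$

Summing over $i$ and $J$ and using (A.3) gives $O\{kl(1+L/g)\}$. The last argument in the proof of Lemma A.2 gives the bound in expectation. □

**Proof of Theorem 4.1.** The Wishart matrix $(n-m)\hat\Sigma$ is independent of $X^\top Y$. Since $p/(n-m)\to0$, there is a sequence $e_N\to0$ such that, with probability tending to one,

$$(1-e_N)\hat\Sigma\preceq\Sigma\preceq(1+e_N)\hat\Sigma .$$

Condition on such a $\hat\Sigma$. Then $\tilde\Theta$ is Gaussian with mean $\Theta$ and covariance

$$(X^\top X)^{-1}\otimes\hat WZ^\top\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1}Z\hat W .$$

The second factor lies between $(1-e_N)\hat W$ and $(1+e_N)\hat W$, and so does $W$. Consequently $\hat v_{ij}/v_{ij}\to1$ uniformly, and the correlation matrix of $\hat W$ has bounded norm. The standardized matrix $U$ satisfies Assumption B, and its mean has the same support as $\Theta$. The bounds in Section 3 are uniform in $V$, $\Omega_1$ and $\Omega_2$, so they apply conditionally. □

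Both lower bounds rest on one moment calculation. Let $\phi$ be the standard normal density. For $\varpi=N^{-\delta'+o(1)}$ and $\mu^2=2rL$, put

$$\Lambda(x)=\varpi e^{\mu x-\mu^2/2},\qquad\gamma=1/(1-\beta)\in(1,2).$$

If $0<r<\delta'(1-\beta)/\beta$, then for some $c_1>0$

$$\int\Lambda^\gamma\phi=\varpi^\gamma e^{\gamma(\gamma-1)\mu^2/2}=N^{-\gamma\{\delta'-r\beta/(1-\beta)\}+o(1)}\le N^{-c_1}. \tag{A.4}$$

**Proof of Theorem 5.1.** Suppose that a polynomial-time estimator has risk at most $2r_1sL$ along a subsequence, where $0<r_1<\varrho_0$. Choose $r\in(r_1,\varrho_0)$, and then $0<\xi<1/8$ with

$$(1+\xi)r_1/r<(1-\xi)^2(1-3\xi). \tag{A.5}$$

We construct a test that contradicts Conjecture H.

*Arrays from the hypergraph.* For a large integer $K$, put $M=\lfloor N^{1/K}\rfloor$, $w_i=\lceil K\alpha_i\rceil-1$ and $w=w_1+w_2+1$. Form $w$ disjoint groups of $M_1=\lfloor M/w\rfloor$ vertices.

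Index rows by tuples with one vertex from each of the first $w_1$ groups. Index columns in the same way by the next $w_2$ groups. There are at most $m$ rows and $q$ columns. Each vertex of the last group defines a binary array, whose elements are the corresponding hyperedge indicators.

Call a tuple marked if all its vertices are marked. Under the alternative, with probability tending to one, there are at most $k$ marked rows and $l$ marked columns. The marked block then has $(1+o(1))B$ positions, where $B=(M_1M^{\beta-1})^{w_1+w_2}$.

Write $P=M^{-\omega}$ and $Q=M^{-\sigma}$. Given the marks, the arrays of marked vertices are independent. Their elements are independent Bernoulli$(P)$ on the marked block and Bernoulli$(Q)$ elsewhere.

Put $\varpi=(1-\xi)s/B=N^{-\delta'+o(1)}$, so that $\delta'\ge\delta-2\beta/K$. Fix $K$ so large that $w_1,w_2\ge1$ and (A.4) holds.

*Choice of constants.* Take $\sigma\in(0,1)$ so small that

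$$M^\sigma\le N^{c_1/2},\qquad \varpi M^\sigma\to0,\qquad sM^{-\sigma}\ge N^c .$$

Let $\omega=\beta\sigma+\upsilon$ with $0<\upsilon<(1-\beta)\sigma/2$. Then $\lambda=P/Q\ge M^{(1-\beta)\sigma/2}$. Choose an integer $J$, independently of $\upsilon$, such that $2\lambda^{-J(\gamma-1)}\le N^{-2}$. Finally, take $\upsilon$ so small that $M^{\upsilon\gamma J}\le N^{c_1/4}$. Note that $P\lambda^{\gamma-1}=M^{-\upsilon\gamma}$.

*A Gaussian observation from $J$ binary ones.* At a given position, let $j\in\{0,\dots,J\}$ be the length of the initial run of ones in $J$ arrays. Let $P_j$ and $Q_j$ be its probabilities under success rates $P$ and $Q$. For $j\ge1$,

$$d_j:=P_j-P_0Q_j/Q_0=(1+o(1))P^j,\qquad Q_j/Q_0=(1+o(1))Q^j .$$

Define the disjoint sets $I_1=\{\Lambda\le\lambda/2\}$ and $I_j=\{\lambda^{j-1}/2<\Lambda\le\lambda^j/2\}$ for $2\le j\le J$. Put

$$n_j=\int_{I_j}\Lambda\phi,\qquad \Delta_j=(\Lambda1_{I_j}-n_j)\phi .$$

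We have $n_1\le\varpi=o(P)$. For $j\ge2$, (A.4) gives

$$n_j/P^j\le2N^{-c_1}P^{-1}(P\lambda^{\gamma-1})^{-(j-1)}\le2N^{-c_1/4}.$$

Thus $n_j\le d_j$ for all $j\ge1$. When the run has length $j$, output a draw from the density

$$K_j=\phi+\frac{\Delta_j}{d_j}\quad(j\ge1),\qquad K_0=\phi-\sum_{j=1}^J\frac{Q_j}{Q_0d_j}\Delta_j .$$

Each of these functions integrates to one. For $j\ge1$, $K_j\ge0$ because $n_j\le d_j$. Also $K_0\ge0$, because $Q_j\Lambda/(Q_0d_j)\le1/2+o(1)$ on $I_j$. Sampling is efficient: $K_j$ is a mixture of a normal and a truncated normal for $j\ge1$, and $K_0\le2\phi$ permits rejection sampling.

Direct substitution gives

$$\sum_{j=0}^JQ_jK_j=\phi,\qquad\sum_{j=0}^JP_jK_j=\phi+\sum_{j=1}^J\Delta_j .$$

The second law differs from $(1-\varpi)N(0,1)+\varpi N(\mu,1)$ in total variation by at most

$$\int_{\Lambda>\lambda^J/2}\Lambda\phi\le2\lambda^{-J(\gamma-1)}\le N^{-2}.$$

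Apply this map independently at every position, and pad to size $m\times q$ with standard normals. If all $J$ vertices are marked, the result is within $1/N$ in total variation of model (2.1) with a random $\Theta$. The elements of this $\Theta$ equal $\mu$ independently with probability $\varpi$ on the marked block, and are zero otherwise. With probability tending to one, $\Theta\in\mathcal T$ and $|S|\ge(1-2\xi)s$.

*The test.* Run one trial for each ordered $(J+1)$-tuple of distinct vertices in the last group. Build $U$ from the first $J$ arrays and compute $\hat\Theta$. Let $T$ be the set of unpadded positions with $\hat\theta_f\ge\xi\mu$. The trial succeeds if $|T|\le2s/\xi^2$ and the last array has at least $\xi sP/2$ ones in $T$. Reject the null if some trial succeeds. This takes polynomial time.

Under the null, the last array is independent of $T$. When $|T|\le2s/\xi^2$, its count of ones in $T$ is binomial with mean $o(sP)$. A trial therefore succeeds with probability at most $e^{-\xi sP/2}\le e^{-N^c}$. There are at most $M^{J+1}$ trials, so the type I error tends to zero.

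Under the alternative, condition on marks that satisfy the size estimates above, and consider a trial whose vertices are all marked. By Markov's inequality, with probability at least $\xi/(1+\xi)-o(1)$ the loss is at most $(1+\xi)(r_1/r)s\mu^2$.

Each position of $S\setminus T$ costs at least $(1-\xi)^2\mu^2$, and each position of $T\setminus S$ costs at least $\xi^2\mu^2$. By (A.5), we then have $|T|\le2s/\xi^2$, and $T$ contains at least $\xi s$ positions of the marked block. The independent last array has at least $\xi sP/2$ ones there with probability tending to one.

So the trial succeeds with probability bounded away from zero. The number of disjoint marked $(J+1)$-tuples tends to infinity, and their trials are conditionally independent. The type II error therefore tends to zero, contradicting Conjecture H.

For the assertion on selection, use the given $r$ and $\xi=1/10$, and let $T$ be the selected unpadded positions. With $o(s)$ errors, $T$ has the same two properties. □

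**Proof of Theorem 5.2.** The conditioning below follows the idea of [9], with a likelihood ratio in place of an edge count.

(i) Fix a small $\xi>0$. Mark rows and columns independently with probabilities $\rho_1=k/(2m)$ and $\rho_2=l/(2q)$. On the marked block, set $\theta_f=\mu=\sqrt{2rL}$ independently with probability $\varpi=4(1-\xi)s/(kl)$. Set all other elements to zero. Then (A.4) holds with $\delta'=\delta$.

Write $E_0$ for expectation at $\Theta=0$, and $\|\cdot\|_0$ for the corresponding $L^2$ norm. For a set $H$ of positions occupying $x$ rows and $y$ columns, put

$$\Lambda_H=\rho_1^x\rho_2^y\prod_{f\in H}\Lambda(U_f).$$

For any nonnegative function $\psi$ of $U_H$,

$$E[\psi\,1\{H\subseteq S\}]=E_0[\psi\Lambda_H]. \tag{A.6}$$

Let $D=N^c$, with $c$ so small that $D\le N^{c_1/4}$ and $D=o(\sqrt s)$. Since $\gamma(1-\beta)=1$, both $m\rho_1^\gamma$ and $q\rho_2^\gamma$ are $N^{o(1)}$. There are at most $m^xq^yD^{2e}$ sets $H$ with $e\le D$ positions, $x$ rows and $y$ columns, and $x,y\le e$. By (A.4),

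$$\sum_{1\le|H|\le D}E_0\Lambda_H^\gamma\le\sum_{e\ge1}e^2\big(D^2N^{-c_1+o(1)}\big)^e=o(1). \tag{A.7}$$

Let $\mathcal E$ be the event that $\Theta\in\mathcal T$, that $|S|\ge(1-2\xi)s$, and that $\Lambda_H\le1$ for all $H\subseteq S$ with $|H|\le D$. Since $\gamma>1$, (A.6) and (A.7) give $P(\mathcal E)\to1$.

Put $\ell_H=\Lambda_H1\{\Lambda_H\le1\}$, so that $\ell_\emptyset=1$. Since $\gamma<2$, (A.7) also gives

$$\sum_{|H|\le D}\|\ell_H\|_0^2=1+o(1). \tag{A.8}$$

Take the Hoeffding decomposition $\hat\theta_f=\sum_{|H|\le D}F_{f,H}(U_H)$ at $\Theta=0$. Each $F_{f,H}$ has mean zero in each of its arguments. Since $0\in\mathcal T$,

$$\sum_{f,H}\|F_{f,H}\|_0^2=E_0\|\hat\Theta\|^2\le\mathcal R(\hat\Theta).$$

The event $\mathcal E$ depends only on $S$ and $U_S$. Given these, the remaining observations are independent standard normals. The term $F_{f,H}$ therefore contributes nothing to $E[\hat\theta_f\theta_f1_{\mathcal E}]$ unless $H\subseteq S$. With $p_{f,H}=P(f\in S\mid H\subseteq S)$, (A.6) yields

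$$|E[\hat\theta_f\theta_f1_{\mathcal E}]|\le\mu\sum_Hp_{f,H}\,\|F_{f,H}\|_0\,\|\ell_H\|_0 .$$

The probability $p_{f,H}$ carries a factor $\rho_1$ if the row of $f$ is not used by $H$, and a factor $\rho_2$ if its column is not. Since $\beta<1/2$,

$$\sum_fp_{f,H}^2\le(D+m\rho_1^2)(D+q\rho_2^2)\le(D+1)^2 .$$

The Cauchy–Schwarz inequality and (A.8) now give

$$\mathcal R(\hat\Theta)\ge E[\|\hat\Theta-\Theta\|^21_{\mathcal E}]\ge\mu^2E[|S|1_{\mathcal E}]-(2+o(1))\,\mu(D+1)\,\mathcal R(\hat\Theta)^{1/2}. \tag{A.9}$$

If $\mathcal R(\hat\Theta)\le s\mu^2$, the last term is $o(s\mu^2)$. In either case $\mathcal R(\hat\Theta)\ge(1-2\xi-o(1))s\mu^2$. Since $\xi$ is arbitrary, (i) follows.

(ii) Choose $c_2>0$ with $m\rho_1^2\le N^{-c_2}$ and $q\rho_2^2\le N^{-c_2}$. If $g>c_2L/2$, the claim follows from the minimax risk $kl$ for an unrestricted mean on a known block.

Otherwise use the same prior with $\varpi=1$ and $\mu^2=c_2L/(2g)\ge1$. Take $\ell_H=\Lambda_H$ and $\mathcal E=\{\Theta\in\mathcal T,\ |S|\ge kl/5\}$, so that $P(\mathcal E)\to1$. Only sets $H$ with at most $g$ rows and $g$ columns occur in the decomposition. For these,

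$$\sum_{H\ne\emptyset}\|\ell_H\|_0^2\le\sum_{x,y=1}^gN^{-c_2(x+y)}(1+e^{\mu^2})^{xy}\le\sum_{x,y\ge1}N^{-c_2(x+y)/2}=o(1).$$

Here we used $\log(1+e^{\mu^2})\le2\mu^2$ and $xy\le g(x+y)/2$. Thus (A.9) holds with $g$ in place of $D$. It gives $\mathcal R(\hat\Theta)\ge(1/5-o(1))\,kl\mu^2$, which proves (ii). □
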